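# RELATIVE ERROR BOUNDS AND LARGE DEVIATIONS FOR LIPSCHITZ FUNCTIONALS OF WEIGHTED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a functional $T$ of the uniform empirical process $\alpha_n$ which is Lipschitz in a weighted sup-norm. For monotone Chibisov–O'Reilly weights $w$ obeying one mild regularity condition, we bound $P(T(\alpha_n)\ge y)$ from both sides. The remainder is proportional to a smoothed tail of $T(B)$, where $B$ is a Brownian bridge, and replaces the additive remainder of Inglot and Ledwina (1993). In the applications we assume $\log P(T(B)\ge y)\sim-ay^2/2$. If $1/w$ grows at most logarithmically, the large deviation index is $-ax^2/2+O(x^3)$. For such weights we also find the cubic coefficient when $T$ is sublinear, and show that the two tails are equivalent in the optimal zone $y=o(n^{1/6})$ when $T$ is convex. For the weights $\log^{-\delta}(1/t)$, $\delta>1$, and $t^\gamma$, $0<\gamma<1/2$, we find the range of Gaussian moderate deviations, with the best constant valid for the whole class.

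*Key words and phrases.* Large deviations, Cramér-type theorem, weighted empirical process, Hungarian construction, exponential tilting.

## 1. Introduction and summary

Take independent observations $U_1,\dots,U_n$ from the uniform law on $(0,1)$. Write $F_n$ for their empirical distribution function, $\alpha_n(t)=\sqrt n(F_n(t)-t)$ for the empirical process and $B$ for a Brownian bridge. Given a weight $w$, we consider functionals $T$ such that

$$|T(\phi)-T(\phi')|\le\|\phi-\phi'\|,\qquad \|\phi\|=\sup_{0<t<1}|\phi(t)|/w(t),\tag{1.1}$$

and compare
$$P_n(y)=P(T(\alpha_n)\ge y)\quad\text{with}\quad G(y)=P(T(B)\ge y).$$
In asymptotic statements we assume that, for some $a>0$,

$$\log G(y)=-\tfrac a2y^2(1+o(1)),\qquad y\to\infty.\tag{1.2}$$

Two questions arise in the comparison of tests. The first is to find the sequences $y_n\to\infty$ for which

$$\lim_{n\to\infty}y_n^{-2}\log P_n(y_n)=-a/2.\tag{1.3}$$

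The second is to expand, for small $x$, the lower and upper limits $\underline I(x)$ and $\overline I(x)$ of $n^{-1}\log P_n(x\sqrt n)$.

Inglot and Ledwina (1990, 1993) treated both questions by the approximation of Komlós, Major and Tusnády (KMT) (1975). We refer to the 1993 paper as IL. Its main result, Theorem 4.1, amounts to

$$G(y+\Delta)-S_n\le P_n(y)\le G(y-\Delta)+S_n,\tag{1.4}$$

where $S_n$ bounds $P(\|\alpha_n-B\|\ge\Delta)$. For $y=x\sqrt n$ the shift $\Delta$ is at least of order $y^2/\{\sqrt n\,w(x^2)\}$.

Precision is lost in (1.4) for two reasons. Since $S_n$ has to be smaller than $G(y)$, the shift must absorb the coupling error on all events of comparable probability, even those unrelated to $T$. Also, an observation near $0$ or $1$ counts as a failure of the coupling once its effect exceeds $\Delta$, although that effect may be far smaller than $y$.

Several other results bear on the problem. Mason and van Zwet (1987) and Mason (2001) gave local and weighted forms of the KMT inequality, which again lead to bounds of type (1.4). Inglot, Kallenberg and Ledwina (1992) used strong approximations to obtain ratio limit theorems. The moderate deviation principles of Ledoux (1992), Wu (1994) and Arcones (2003) yield (1.3) for homogeneous $T$ when $y_n$ is of smaller order than a critical scale determined by $w$. Cramér-type theorems in Banach spaces are most complete for Hilbert and other smooth norms, and so concern statistics such as that of Anderson and Darling; see Bentkus (1986), Bentkus and Račkauskas (1990) and Yurinsky (1995). For the supremum statistic with a power weight, Ćmiel, Inglot and Ledwina (2020, Lemma 4) record that (1.3) holds if $y_n^2/\log n\to0$ and fails if $y_n^2/\log n\to\infty$.

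Here we remove both losses in (1.4). We construct a coupling whose error stays small when the law of $B$ is tilted towards $\{T(B)\ge y\}$, and in which the extreme observations are independent of $B$. The resulting Theorem 4.1 needs no smoothness or convexity of $T$, and its assumptions on $w$ are weaker than those of IL. Under (1.2) it leads to the following improvements, where $l_k$ is the $k$th iterated logarithm and $\tau_*$ is given in (2.5).

| $w(t)$ near $0$ | IL | This paper |
|---|---|---|
| $1/\log(1/t)$ | $\underline I,\overline I=-\frac a2x^2+O(x^3\log\frac1x)$ | $\underline I,\overline I=-\frac a2x^2+O(x^3)$ |
| $\log^{-\delta}(1/t)$, $\delta>1$ | (1.3) for $y_n=O(n^r)$, $r<\frac1{4\delta-2}$ | (1.3) for $y_n\le\tau n^{1/(4\delta-2)}$, $\tau<\tau_*$ |
| $1/\{\log(1/t)\,l_k(1/t)\}$ | (1.3) for $y_n=O(\sqrt n/l_{k-1}^{\,r}(n))$, $r>2$ | (1.3) for $y_n\le\tau\sqrt n/l_{k-1}(n)$, $\tau<1/a$ |
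| $t^\gamma$, $0<\gamma<\frac12$ | (1.3) for $y_n^2\le A\log n$, $A<\frac{(1-2\gamma)^2}{\gamma(1-\gamma)a}$ | (1.3) for $y_n^2\le\frac{1-2\gamma}{\gamma a}\log n$ |

The orders in the first and third rows, and the constants in the second and fourth, cannot be improved for the class (1.1). For convex $T$ and the weights of the first, second and fourth rows we also obtain zones where $P_n(y)/G(y)\to1$. For the weight $t^\gamma$ we find the exact asymptotics of $P(\|\alpha_n\|\ge y_n)$ for every $y_n\to\infty$.

These consequences are stated in Section 2. Section 3 contains the coupling, Section 4 the main bounds, and Section 5 the remaining proofs.

## 2. Relative errors, expansions of large deviations and ranges of moderate deviations

Put $\sigma(t)=\sqrt t/w(t)$ and let $W$ be a Wiener process. The following conditions are in force throughout.

**Condition 1.** The function $w$ is positive and continuous on $(0,1)$, symmetric about $1/2$ and nondecreasing on $(0,1/2]$.

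**Condition 2.** For some $\kappa\ge1$, $\sigma(s)\le\kappa\sigma(t)$ whenever $0<s\le t\le1/2$.

**Condition 3.** $\mu(b)=E\sup_{0<t\le b}|W(t)|/w(t)\to0$ as $b\to0$.

Let $\mathcal T_w$ be the class of measurable real functionals satisfying (1.1) on the space of $\phi\in D[0,1]$ with $\phi(0)=\phi(1)=0$ and $\|\phi\|<\infty$. We call $T$ sublinear if it is convex and positively homogeneous.

**Remark 2.1.** Condition 3 is a form of the Chibisov–O'Reilly condition, and it implies $\sigma(0+)=0$. Doob's inequality on dyadic intervals gives

$$\mu^2(b)\le\sum_{j\ge0}\frac{4\cdot2^{-j}b}{w^2(2^{-j-1}b)}\le16\int_0^b\frac{dt}{w^2(t)}.\tag{2.1}$$

Hence Conditions 1–3 of IL imply ours. Their Condition 4, a restriction on the shape of the weight, is not needed.

Assumption (1.2) allows $G$ to decrease irregularly. We measure the irregularity by
$$\omega(y)=\sup\{\log G(z-v)-\log G(z)-3ayv:\ y\le z\le2y,\ v\ge0\}\ \ge0 .$$

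**Remark 2.2.** Under (1.2) we always have $\omega(y)=o(y^2)$. If $T$ is also convex, then $\omega(y)=0$ for large $y$. If $G(y)\sim cy^re^{-ay^2/2}$, then $\omega(y)\to0$. See Lemma 5.1.

The first two results concern weights with

$$\liminf_{t\to0}w(t)\log(1/t)>0.\tag{2.2}$$

They cover the Anderson–Darling statistic and the statistic $T_{\rm GS}(\phi)=\sup_t|\phi(t)\log(t(1-t))|$ of Groeneboom and Shorack (1981); see IL, Remarks 2.3 and 2.4.

**Proposition 2.1.** *Let $T\in\mathcal T_w$ and assume (1.2) and (2.2). There are positive $C,x_0,y_0$, depending on $T$ and $w$, such that for $y_0\le y\le x_0\sqrt n$,*

$$\left|\log\frac{P_n(y)}{G(y)}\right|\le C\left\{\frac{y^3+y\log^2n}{\sqrt n}+\omega(y)\right\}.\tag{2.3}$$

*Consequently $\underline I(x)$ and $\overline I(x)$ equal $-ax^2/2+O(x^3)$ as $x\to0+$. If $T$ is convex, then $P_n(y_n)/G(y_n)\to1$ whenever $y_0\le y_n=o(n^{1/6})$.*

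For integrable $g$ write $\hat g(t)=\int_0^tg$.

**Proposition 2.2.** *In Proposition 2.1 let $T$ be sublinear. Let $\mathcal M$ be the set of maximizers of $T(\hat g)$ subject to $\int_0^1g=0$ and $\int_0^1g^2=1$. Then $m_3=\max_{g\in\mathcal M}\int_0^1g^3$ exists, and both $\underline I(x)$ and $\overline I(x)$ equal*

$$-\frac a2x^2+\frac{a^{3/2}m_3}{6}x^3+o(x^3),\qquad x\to0+.\tag{2.4}$$

**Remark 2.3.** For $T_{\rm GS}$ we have $a=e^2/4$. Up to sign, $\mathcal M$ consists of the standardized indicators of $[0,t]$ with $t(1-t)=e^{-2}$. The cubic coefficient is therefore $e^3\sqrt{e^2-4}/48$, so the term $y^3/\sqrt n$ in (2.3) has the right order. The zone $o(n^{1/6})$ cannot be enlarged either, by Cramér's theorem applied to $T(\phi)=\phi(1/3)/w(1/3)$. We do not claim that the factor $\log^2n$ is optimal.

We turn to heavier weights. For $\delta>1$ put $p=1/\delta$ and

$$\tau_*=(2-p)\{a(2-2p)^{1-p}\}^{-1/(2-p)}.\tag{2.5}$$

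**Proposition 2.3.** *Let $w(t)\sim\log^{-\delta}(1/t)$ as $t\to0$, where $\delta>1$.*

*(i) Let $T\in\mathcal T_w$ satisfy (1.2) and let $0<\tau<\tau_*$. There are $C,y_0,n_0$ such that (2.3), with $\log^{1+\delta}n$ in place of $\log^2n$, holds for $n\ge n_0$ and $y_0\le y\le\tau n^{1/(4\delta-2)}$. In this range (1.3) holds if $y_n\to\infty$, and $P_n(y_n)/G(y_n)\to1$ if $T$ is convex and $y_n=o(n^{1/6})$.*

*(ii) For every $r>1$ there is a sublinear $T\in\mathcal T_w$ satisfying (1.2), with some $a>0$, for which (1.3) fails at $y_n=r\tau_*n^{1/(4\delta-2)}$.*

Let $l_1(x)=\log\max(x,e)$ and $l_k=l_1\circ l_{k-1}$.

**Proposition 2.4.** *Let $w(t)\sim1/\{\log(1/t)\,l_k(1/t)\}$ as $t\to0$, where $k\ge2$, and let $T\in\mathcal T_w$ satisfy (1.2). Then (1.3) holds whenever $y_n\to\infty$ and $\limsup y_nl_{k-1}(n)/\sqrt n<1/a$.*

In the last result $\chi_t(s)=1\{s\ge t\}-s$.

**Proposition 2.5.** *Let $w(t)\sim t^\gamma$ as $t\to0$, where $0<\gamma<1/2$. Let $T\in\mathcal T_w$ satisfy (1.2) and let $y_n\to\infty$.*

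*(i) If $\limsup y_n^2/\log n\le(1-2\gamma)/(\gamma a)$, then (1.3) holds.*

*(ii) Suppose that $T$ is positively homogeneous, that $\omega(y)\to0$, and that $w(t)T(\chi_t)^+$ has limits $\ell_0$ and $\ell_1$ as $t\to0$ and $t\to1$. Then, with no restriction on the growth of $y_n$,*

$$P_n(y_n)=(1+o(1))G(y_n)+\big(\ell_0^{1/\gamma}+\ell_1^{1/\gamma}+o(1)\big)\,n(y_n\sqrt n)^{-1/\gamma}.\tag{2.6}$$

**Remark 2.4.** For $T=\|\cdot\|$, formula (2.6) holds with $\ell_0=\ell_1=1$. Thus (1.3) fails for this statistic if $\liminf y_n^2/\log n>(1-2\gamma)/(\gamma a)$.

The same statistic shows that the order in Proposition 2.4 is right. Let $y_n\le\sqrt n$ and $y_nl_{k-1}(n)/\sqrt n\to\infty$, and define $t_n<1/2$ by $1/w(t_n)=2y_n\sqrt n$. Then $U_1\le t_n$ forces $\|\alpha_n\|\ge y_n$ for large $n$, while $\log(1/t_n)=o(y_n^2)$.

**Remark 2.5.** The constant (2.5) is the one known for sums of real Weibull-like variables; see A. V. Nagaev (1969) and Brosset, Klein, Lagnoux and Petit (2020). Formula (2.6) is the counterpart of the classical formula for real sums with regularly varying tails; see S. V. Nagaev (1979).

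## 3. Inequalities for the weighted bridge and empirical process under tilting

In this section $c$ and $C$ denote positive constants which depend only on $\kappa$ and may change from line to line. We use three known facts.

*Gaussian concentration* [Boucheron, Lugosi and Massart (2013), Chapter 5]. Let $Y$ be a continuous centered Gaussian process with $E\|Y\|\le m$ and $\operatorname{Var}Y(t)\le s^2w^2(t)$ for all $t$. Then

$$Ee^{\vartheta\|Y\|}\le\exp(\vartheta m+\vartheta^2s^2/2),\qquad\vartheta\ge0.\tag{3.1}$$

*Tusnády's lemma* [Bretagnolle and Massart (1989)]. If $N$ is the quantile transform of a standard normal $\xi$ to the binomial $(k,1/2)$ law, then

$$|N-k/2|\le1+\sqrt k\,|\xi|/2,\qquad|N-k/2-\sqrt k\,\xi/2|\le1+\xi^2/8.\tag{3.2}$$

*The KMT inequality.* There are absolute constants $C_*,c_*$ such that a uniform sample of any size $k\ge1$ can be coupled with a bridge $\beta$ so that

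$$P(\sqrt k\,\|\alpha_k-\beta\|_\infty>C_*\log k+v)\le C_*e^{-c_*v},\qquad v\ge0.\tag{3.3}$$

For $S\in\mathcal T_w$ and $\lambda\ge0$, let $Q$ be the probability measure with density $e^{\lambda S(B)}/Ee^{\lambda S(B)}$. Such a tilt may change the law of $B$ drastically. It has little effect, however, on any one small independent component of $B$.

**Proposition 3.1.** *Let $Y,m,s$ be as in (3.1). Suppose that $Y$ is independent of a $\sigma$-field $\mathcal F$ and that $B-Y$ is $\mathcal F$-measurable. If $X\ge0$ and $E(X^2\mid\mathcal F)\le M^2$ for a constant $M$, then*
$$E_QX\le M\exp(2\lambda m+\lambda^2s^2).$$

**Proof.** We have $|S(B)-S(B-Y)|\le\|Y\|$. The conditional Cauchy–Schwarz inequality and (3.1) give
$$EXe^{\lambda S(B)}\le E\big[e^{\lambda S(B-Y)}E(Xe^{\lambda\|Y\|}\mid\mathcal F)\big]\le Me^{\lambda m+\lambda^2s^2}Ee^{\lambda S(B-Y)}.$$
By independence and Jensen's inequality, $Ee^{\lambda S(B)}\ge e^{-\lambda m}Ee^{\lambda S(B-Y)}$. Divide the first bound by the second. □

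Fix $b=2^{-J}\in[1/n,1/4]$, with $J$ an integer, and put
$$\mathcal E=(0,b]\cup[1-b,1),\qquad\eta(t)=\frac1{\sqrt n\,w(t)},\qquad Z=\sum_{i:\,U_i\in\mathcal E}\eta(U_i).$$
Let $\mathcal Z$ be the $\sigma$-field generated by the variables $U_i1\{U_i\in\mathcal E\}$, $i\le n$. Finally set $\Gamma=\sup_{b\le t\le1/2}t/w^3(t)$ and

$$d(\lambda)=\frac{\lambda^2\Gamma}{\sqrt n}+\sup_{b\le t\le1/2}\frac{\log(2+nt)}{\sqrt n\,w(t)}+\frac{\sqrt n\,b}{w(b)}+\mu(b).\tag{3.4}$$

**Proposition 3.2.** *There are $c_0\in(0,1]$ and $C_0$, depending only on $\kappa$, for which the following holds with $\Lambda=c_0\sqrt n\,w(b)$. The sample, a bridge $B$ and a variable $D\ge0$ can be constructed so that $(B,D)$ is independent of $\mathcal Z$,*

$$\|\alpha_n-B\|\le D+Z,\tag{3.5}$$

*and, for all $S\in\mathcal T_w$, $0\le\lambda\le\Lambda$ and $u\ge0$,*

$$Q(D>C_0d(\lambda)+u)\le e^{-2\Lambda u}.\tag{3.6}$$

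**Proof.** Steps 1 and 2 use the dyadic scheme of KMT, with attention to the endpoints in the spirit of Mason and van Zwet (1987).

*Step 1. An auxiliary sample.* Put $t_j=2^{-j}$, and for $0\le j<J$ let
$$\xi_j=t_j^{-1/2}\{2B(t_{j+1})-B(t_j)\},\qquad L_j(t)=t_j^{-1/2}\{\min(t,t_j-t)\}^+ .$$
Let $I_j=[t_{j+1},t_j]$ for $1\le j<J$, and $I_J=[0,b]$. Let $Y_j$ vanish off $I_j$, and on $I_j$ let it equal $B$ minus its linear interpolation between the endpoints of $I_j$. Denote by $\beta_j$ the standard bridge obtained by rescaling $Y_j$. By Lévy's construction, $B$ is the sum of independent components: the $\xi_jL_j$, the $Y_j$, and their counterparts with $j\ge1$ on $[1/2,1]$.

Put $N_0=n$ and let $N_{j+1}$ be the binomial $(N_j,1/2)$ quantile transform of $\xi_j$. For $1\le j<J$ place $M_j=N_j-N_{j+1}$ points in $I_j$. Their rescaled positions are drawn, using independent randomization, from the conditional law of the sample given $\beta=\beta_j$ in the coupling (3.3) with $k=M_j$. Let $\alpha^{(j)}$ be their empirical process and set
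$$K_j=\big(\sqrt{M_j}\,\|\alpha^{(j)}-\beta_j\|_\infty-C_*\log M_j\big)^+,$$
with $\alpha^{(j)}=0$ and $K_j=0$ if $M_j=0$. Place $N_J$ independent uniform points in $I_J$.

Treat $[1/2,1]$ in the same way after reflection, using the bridge $-B(1-t)$ and starting from the count $n-N_1$. This count satisfies (3.2) with $\xi=-\xi_0$, so every estimate below has a mirror image.

The counts are multinomial and independent of the bridges on the intervals. After a random permutation, the points therefore form an i.i.d. uniform sample. Call its empirical process $\tilde\alpha_n$.

*Step 2. A pathwise bound.* Put
$$A_j=\sum_{i=0}^j2^{-(j-i)/2}(1+\xi_i^2),\qquad e_j=N_j-nt_j-\sqrt nB(t_j),$$
$$r_j=\sqrt{N_j}-\sqrt{nt_j},\qquad q_j=\sqrt{M_j}-\sqrt{nt_{j+1}}.$$
Then $r_0=e_0=0$, and $A_i\le2^{(j-i)/2}A_j$ for $i\le j$.

By the first inequality in (3.2), both $\sqrt{N_{j+1}}$ and $\sqrt{M_j}$ lie within $\sqrt2+|\xi_j|$ of $\sqrt{N_j/2}$. Hence $|r_{j+1}|$ and $|q_j|$ are at most $|r_j|/\sqrt2+\sqrt2+|\xi_j|$. Iteration and the Cauchy–Schwarz inequality give $r_{j+1}^2,q_j^2\le CA_j$. Next,
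$$e_{j+1}=e_j/2+\big(N_{j+1}-N_j/2-\sqrt{N_j}\,\xi_j/2\big)+r_j\xi_j/2 .$$
The second inequality in (3.2) yields $|e_{j+1}|\le|e_j|/2+CA_j$. Thus $|e_{j+1}|\le C\sum_{i\le j}2^{-(j-i)}A_i\le CA_j$.

For $t=(1+s)t_{j+1}\in I_j$, $1\le j<J$, we have the identity
$$\sqrt n(\tilde\alpha_n-B)(t)=(1-s)e_{j+1}+se_j+\sqrt{M_j}\,(\alpha^{(j)}-\beta_j)(s)+q_j\beta_j(s).$$
Since $M_j\le2nt_{j+1}+2q_j^2$, we also have $\log^+M_j\le2\log(2+nt_{j+1})+2q_j^2$. With $X_j=A_j+\|\beta_j\|_\infty^2+K_j$, it follows that

$$\sqrt n\sup_{I_j}|\tilde\alpha_n-B|\le C\{X_j+\log(2+nt_{j+1})\}.\tag{3.7}$$

The bounds on $r_J$ and $e_J$ give

$$N_J+\sqrt n\,|B(b)|\le C(nb+X_{J-1}).\tag{3.8}$$

*Step 3. Resampling the extreme observations.* Replace each auxiliary point in $\mathcal E$ by a new uniform point of $(b,1-b)$. This gives i.i.d. uniform variables $U_i^*$ on $(b,1-b)$, with empirical distribution function $F_n^*$. Put $\alpha_n^*(t)=\sqrt n(F_n^*(t)-t)$ and $D=\|\alpha_n^*-B\|$.

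Take i.i.d. uniform $(0,1)$ variables $V_i$, independent of everything so far. Set $U_i=V_i$ if $V_i\in\mathcal E$, and $U_i=U_i^*$ otherwise. The $U_i$ are i.i.d. uniform on $(0,1)$. The $\sigma$-field $\mathcal Z$ is determined by the $V_i$, so it is independent of $(B,\alpha_n^*)$. If $V_i\in\mathcal E$, then $w\ge w(V_i)$ between $V_i$ and $U_i^*$. Hence

$$\|\alpha_n-\alpha_n^*\|\le Z,\tag{3.9}$$

which proves (3.5).

On $[b,1-b]$, the difference $\sqrt n|\alpha_n^*-\tilde\alpha_n|$ is at most $N_J$ plus its mirror image. For $t\le b$,
$$|\alpha_n^*(t)-B(t)|\le(t/b)\{\sqrt n\,b+|B(b)|\}+|Y_J(t)|,$$
and $t/w(t)\le\kappa b/w(b)$ by Condition 2. By (3.7) and (3.8), $D$ is therefore at most the sum of

$$\frac C{\sqrt n}\max_{1\le j<J}\frac{X_j+\log(2+nt_{j+1})}{w(t_{j+1})}+\frac{C\sqrt n\,b}{w(b)}+\|Y_J\|\tag{3.10}$$

and its mirror image.

*Step 4. The tilt.* Write $\sigma_j=\sigma(t_{j+1})$. Conditions 1 and 2 give $\|L_j\|\le\kappa\sigma_j$ for $0\le j<J$, and $\|Y_j\|\le\sigma_j\|\beta_j\|_\infty$ for $1\le j<J$.

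Apply Proposition 3.1 to $Y=\xi_jL_j$ and to $Y=Y_j$, with $\mathcal F$ generated by the other components of $B$. In the second case $M_j$ is $\mathcal F$-measurable, so (3.3) controls $K_j$ conditionally on $\mathcal F$. Using $2\lambda m\le1+\lambda^2m^2$, we obtain
$$E_Qe^{c\xi_j^2}\le Ce^{C\lambda^2\sigma_j^2},\qquad E_Qe^{c(\|\beta_j\|_\infty^2+K_j)}\le Ce^{C\lambda^2\sigma_j^2}.$$
Since $1/w(t)\le(\Gamma/t)^{1/3}$ on $[b,1/2]$, we have $\sigma_i^2\le2^{(j-i)/3}\Gamma w(t_{j+1})$ for $i\le j<J$. The coefficients in $A_j$ have a bounded sum, so Hölder's inequality gives
$$E_Qe^{cX_j}\le C\exp\Big\{C\lambda^2\sum_{i\le j}2^{-(j-i)/2}\sigma_i^2\Big\}\le C\exp\{C\lambda^2\Gamma w(t_{j+1})\}.$$
By Markov's inequality, for $v\ge0$,
$$Q\big(X_j>C\{\lambda^2\Gamma w(t_{j+1})+\log(2+nt_{j+1})\}+v\big)\le\frac{e^{-cv}}{8nt_{j+1}}.$$
As $nb\ge1$, these bounds sum to at most $e^{-cv}/4$. Put $\vartheta=\sqrt n\,w(b)$. Then the first term of (3.10) exceeds $Cd(\lambda)+u/4$ with $Q$-probability at most $e^{-c\vartheta u}/4$.

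On $[0,b]$ the process $Y_J$ is distributed as $W(t)-(t/b)W(b)$. So (3.1) applies to it with $m=\mu(b)+\kappa\sigma(b)$ and $s=\kappa\sigma(b)$. Note that
$$\sigma(b)\le\vartheta\sigma^2(b)=\sqrt n\,b/w(b)\le d(\lambda),\qquad\vartheta d(\lambda)\ge nb\ge1.$$
For $\lambda\le\vartheta$, Proposition 3.1 with $X=e^{\vartheta\|Y_J\|}$ gives
$$E_Qe^{\vartheta\|Y_J\|}\le\exp(3\vartheta m+2\vartheta^2s^2)\le e^{C\vartheta d(\lambda)}.$$
Hence $Q(\|Y_J\|>Cd(\lambda)+u/4)\le e^{-\vartheta u/4}/4$. Adding these two estimates and their mirror images proves (3.6). □

## 4. Bounds for $P(T(\alpha_n)\ge y)$ with a relative remainder

We keep the notation of Section 3. For $T\in\mathcal T_w$ and $\lambda\ge0$ define the smoothed tail
$$H(y)=E\exp\{-\lambda(y-T(B))^+\}.$$
If $\lambda>0$, then

$$H(y)=\int_0^\infty\lambda e^{-\lambda v}G(y-v)\,dv.\tag{4.1}$$

Assumption (1.2) is not required in the main theorem.

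**Theorem 4.1.** *Let $w$ satisfy Conditions 1–3 and let $T\in\mathcal T_w$. Let $b=2^{-J}\in[1/n,1/4]$, $0\le\lambda\le\Lambda=c_0\sqrt n\,w(b)$ and $u\ge0$. Put $\Delta=C_0d(\lambda)+u$, with $d(\lambda)$ given by (3.4). Then for every real $y$, almost surely,*

$$P(T(\alpha_n)\ge y\mid\mathcal Z)\le G(y-\Delta-Z)+2e^{-2\Lambda u}H(y-\Delta-Z)\tag{4.2}$$

*and*

$$P(T(\alpha_n)\ge y\mid\mathcal Z)\ge G(y+\Delta+Z)-e^{-2\Lambda u}H(y+\Delta+Z).\tag{4.3}$$

*In particular, $P_n(y)$ lies between the expectations of the right-hand sides.*

**Proof.** Use the construction of Proposition 3.2. For real $z$ take $S=-(z-T)^+$. Then $S\in\mathcal T_w$ and $Ee^{\lambda S(B)}=H(z)$. Since $S(B)=0$ on $\{T(B)\ge z\}$, (3.6) gives
$$P(T(B)-D\ge z-\Delta)\ge G(z)-H(z)Q(D>\Delta)\ge G(z)-e^{-2\Lambda u}H(z).$$
If $T(B)+D\ge z+\Delta$, then either $T(B)\ge z$, or $D>\Delta$ and $S(B)+D-\Delta\ge0$. Therefore
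$$P(T(B)+D\ge z+\Delta)\le G(z)+H(z)E_Q\big[e^{\lambda(D-\Delta)};D>\Delta\big].$$
By (3.6), the last expectation is at most
$$e^{-2\Lambda u}\Big(1+\int_0^\infty\lambda e^{(\lambda-2\Lambda)v}dv\Big)\le2e^{-2\Lambda u}.$$
Now $|T(\alpha_n)-T(B)|\le D+Z$, and $(B,D)$ is independent of $\mathcal Z$. Conditionally on $\mathcal Z$, take $z=y+\Delta+Z$ in the first estimate and $z=y-\Delta-Z$ in the second. □

**Remark 4.1.** For $\lambda=0$ we have $H\equiv1$, and the remainder is additive, as in (1.4). The gain comes from taking $\lambda$ of order $y$. For a regular tail, $H$ is then comparable with $G$, so $e^{-2\Lambda u}$ need only be small compared with $1$. In one respect we give less than IL, whose constants are numerical: we have not evaluated $c_0$ and $C_0$.

For the applications assume (1.2), take $y\ge1$ with $6ay\le\Lambda$, and put
$$R=y\,d(6ay)+\frac y\Lambda\log\Big(e+\frac\Lambda y\Big)+\omega(y).$$
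Call a pair $(\psi,\omega_0)$ *admissible* if $\psi$ is concave on $[0,\infty)$, $\omega_0\ge0$, and
$$0\le\psi(v)\le3ayv,\qquad G(y-v)\le G(y)e^{\omega_0+\psi(v)}\qquad\text{for all }v\ge0.$$
The pair $\psi(v)=3ayv$, $\omega_0=\omega(y)$ is always admissible. Note also that, by Condition 2,

$$EZ=2\sqrt n\int_0^b\frac{dt}{w(t)}\le\frac{4\kappa\sqrt n\,b}{w(b)}\le\frac{4\kappa R}y.\tag{4.4}$$

**Corollary 4.2.** *In this setting there are positive $c_1,C$, depending only on $\kappa$ and $a$, with the following property. If $R\le c_1y^2$ and $(\psi,\omega_0)$ is admissible, then*

$$P(T(\alpha_n)\ge y\mid\mathcal Z)\le G(y)\exp\Big\{CR+\omega_0+\sum_{U_i\in\mathcal E}\psi(\eta(U_i))\Big\},\tag{4.5}$$

$$P(T(\alpha_n)\ge y\mid\mathcal Z)\ge G(y)\exp\{-CR-3ayZ\}\quad\text{on }\{Z\le y/2\},\tag{4.6}$$

*and*

$$-CR\le\log\frac{P_n(y)}{G(y)}\le CR+\omega_0+2n\int_0^b\big(e^{\psi(\eta(t))}-1\big)dt.\tag{4.7}$$

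**Proof.** Write $\omega=\omega(y)$. Apply Theorem 4.1 with $\lambda=6ay$ and $u=\Lambda^{-1}\{\omega+\log(e+\Lambda/y)\}$. Then $y\Delta\le CR$ and $e^{-2\Lambda u}\le e^{-2\omega}\min(e^{-2},R)$.

The function $\psi$ is subadditive and $\psi(v)\le\lambda v/2$. So (4.1) gives $H(y-v)\le2G(y)e^{\omega_0+\psi(v)}$ for $v\ge0$, and (4.5) follows from (4.2).

If $c_1$ is small, then $\Delta\le y/2$. On $\{Z\le y/2\}$ the point $z=y+\Delta+Z$ thus lies in $[y,2y]$. The definition of $\omega$ and (4.1) give
$$H(z)\le2e^\omega G(z),\qquad G(z)\ge G(y)e^{-\omega-3ay(\Delta+Z)}.$$
Hence (4.3) implies (4.6).

Taking expectations in (4.5) gives the upper bound in (4.7). For small $c_1$, (4.4) gives $P(Z>y/2)\le8\kappa R/y^2\le1/2$, whence $P(Z\le y/2)\ge e^{-16\kappa R}$. Moreover $E(Z\mid Z\le y/2)\le EZ$. The lower bound now follows from (4.6), (4.4) and Jensen's inequality. □

## 5. Proofs of Propositions 2.1–2.5

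Constants may now depend on $T$, $w$ and the fixed parameters. Put $f_0(s)=1-((1-s)^+)^2$ and
$$\rho(y)=2\sup_{s\le2y}\big|\log G(s)+\tfrac a2(s^+)^2\big|.$$
Under (1.2) we have $\rho(y)=o(y^2)$. For $y\le z\le2y$ and $v\ge0$,

$$\log G(z-v)-\log G(z)\le\tfrac a2z^2f_0(v/z)+\rho(y)\le azv+\rho(y).\tag{5.1}$$

**Lemma 5.1.** *The assertions of Remark 2.2 hold.*

**Proof.** By (5.1), $\omega\le\rho$. It also follows from (5.1) that, for large $y$, the values $v>y/2$ do not contribute to $\omega(y)$. So only the behaviour of $G$ on $[y/2,2y]$ matters, and this settles the case $G(y)\sim cy^re^{-ay^2/2}$.

Let $T$ be convex and let $\Phi$ be the standard normal distribution function. Ehrhard's (1983) inequality, applied to the convex sets $\{T\le s\}$, says that $q(s)=\Phi^{-1}(P(T(B)\le s))$ is concave. For large $s$ it is finite, hence locally Lipschitz, and $G=1-\Phi(q)$. By (1.2), $q(s)\sim\sqrt a\,s$, and concavity gives $q'(s)\to\sqrt a$. Thus $-(\log G)'(s)\sim as$. For large $y$ this is below $3ay$ on $[y/2,2y]$. □

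Propositions 2.1, 2.3(i) and 2.4 will follow from one estimate.

**Proposition 5.2.** *Let $T\in\mathcal T_w$ satisfy (1.2). Suppose $w(t)\ge\theta\log^{-\delta}(1/t)$ on $(0,1/2]$, where $\theta>0$ and $\delta\ge1$, and fix $\zeta\in(0,1)$. There are positive $C,x_0,y_0$ with the following property. Let $y=x\sqrt n\ge y_0$ with $x\le x_0$, and let $b$ be the least number $2^{-J}\ge\max(1/n,x^3)$. If $(\psi,\omega_0)$ is admissible and*

$$\psi(\eta(t))\le(1-\zeta)\log(1/t),\qquad0<t\le b,\tag{5.2}$$

*then*
$$\left|\log\frac{P_n(y)}{G(y)}\right|\le C\left\{\frac{y^3+y\log^{1+\delta}n}{\sqrt n}+\omega(y)\right\}+\omega_0 .$$

**Proof.** Take $y_0\ge1$, so that $n\ge x_0^{-2}$. For small $x_0$ we have $b\le1/4$ and $\Lambda/y\ge c/\{x\log^\delta(1/x)\}\ge6a$. Also $\Gamma\le C$ and $c\sqrt n\log^{-\delta}n\le\Lambda\le C\sqrt n$. The second term of (3.4) is at most $Cn^{-1/2}\log^{1+\delta}n$. By (2.1) and $nb\ge1$, the last two terms are at most

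$$C\sqrt n\,b\log^\delta(1/b)\le C(y^2+\log^\delta n)/\sqrt n.\tag{5.3}$$

Hence $R\le C(y^3+y\log^{1+\delta}n)/\sqrt n+\omega(y)$. This is below $c_1y^2$ if $x_0$ is small and $y_0$ is large.

It remains to bound the last term of (4.7). With $s=\log(1/t)$ we have $\psi(\eta(t))\le C_1xs^\delta$, where $C_1=3a/\theta$. Put $s_1=(C_1x)^{-1/\delta}$. The region $s\le s_1$ contributes at most $Cnx\,b\log^\delta(1/b)$, which is $y$ times the left side of (5.3). By (5.2), the region $s>s_1$ contributes at most
$$2n\int_{s_1}^\infty e^{-\zeta s}ds\le Cnx^3=Cy^3/\sqrt n.\qquad\square$$

**Proof of Proposition 2.1.** By (2.2) and Condition 1, Proposition 5.2 applies with $\delta=1$ and some $\theta$. Take $\psi(v)=3ayv$ and $\omega_0=\omega(y)$. Then (5.2) holds with $\zeta=1/2$ when $x\le\theta/(6a)$, and this proves (2.3). The other assertions follow from Lemma 5.1. □

**Proof of Proposition 2.2.** We reduce the problem to a family of sample means, an idea going back to Sethuraman (1964). The resampling of Section 3 takes care of the unbounded factor $1/w$. All integrals without limits are over $(0,1)$.

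Let $\mathcal L$ be the space of $g$ with $\int g=0$ and $\int|g|/w<\infty$. On $\mathcal L$ we have $T(\hat g)\le\|\hat g\|\le\int|g|/w$. By the Hahn–Banach theorem,
$$T(\hat g)=\max_{f\in\mathcal C}\int fg,$$
where $\mathcal C$ is the set of all $f$ such that $\int f=0$, $|f|\le C/w$, and $\int fg\le T(\hat g)$ on $\mathcal L$. The constant $C$ arises from centering functions bounded by $1/w$.

The set $\mathcal C$ is convex, closed and bounded in $L^2$, hence weakly compact. Suppose $f_k\to f$ weakly in $\mathcal C$ and put $g_k=f_k-f$. Then $\hat g_k\to0$ uniformly and $|\hat g_k(t)|\le C\sqrt{t(1-t)}$. Since $\sigma(0+)=0$, we get $\int g_k^2\le2\|\hat g_k\|\to0$. So $\mathcal C$ is compact in $L^2$ and, by domination, in $L^3$.

By Borell (1975), $a^{-1/2}$ is the supremum of $T(\hat g)$ over centered $g$ with $\int g^2\le1$. Thus $\max_{\mathcal C}\int f^2=1/a$. By the equality case of the Cauchy–Schwarz inequality, the set of maximizers is $a^{-1/2}\mathcal M$. In particular $m_3$ exists.

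Put $k_f(r)=\log\int e^{rf}$ and $k(r)=\sup_{\mathcal C}k_f(r)$. By (2.2), uniformly on $\mathcal C$,
$$k_f(r)=\tfrac12r^2\int f^2+\tfrac16r^3\int f^3+O(r^4).$$
As $r\to0+$, the maximizers of the sum of the first two terms accumulate in $a^{-1/2}\mathcal M$. Hence

$$k(r)=\frac{r^2}{2a}+\frac{m_3r^3}{6a^{3/2}}+o(r^3).\tag{5.4}$$

*Upper bound.* Fix a small $r>0$ and a dyadic $b$. By (3.9) and independence,
$$P_n(x\sqrt n)\le e^{-nrx}\Big\{1+2\int_0^b(e^{r/w}-1)\Big\}^nEe^{r\sqrt nT(\alpha_n^*)}.$$
Split $(b,1-b)$ into $N$ equal cells. Let $p_1,\dots,p_N$ be the cell frequencies of the $U_i^*$, let $1+g$ be the corresponding histogram density on $(0,1)$, and put $\mathcal K=\int(1+g)\log(1+g)$. There are at most $(n+1)^N$ frequency vectors, and each has probability at most $(1-2b)^{-n}e^{-n\mathcal K}$.

Merging all cells but one shows that $\max_ip_i\le(\mathcal K+1)/\log N$. Also $\|\alpha_n^*/\sqrt n-\hat g\|\le\max_ip_i/w(b)$. Put $\epsilon=r/\{w(b)\log N\}$, which is small for large $N$. The entropy inequality $s\int fg\le\mathcal K+k_f(s)$ gives
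$$rT(\alpha_n^*)/\sqrt n-\mathcal K\le rT(\hat g)-(1-\epsilon)\mathcal K+\epsilon\le(1-\epsilon)\,k\Big(\frac r{1-\epsilon}\Big)+\epsilon .$$
Let $n\to\infty$, then $N\to\infty$, then $b\to0$. We obtain $\overline I(x)\le k(r)-rx$. For $r=ax$ this has the form (2.4), by (5.4).

*Lower bound.* Choose $f\in a^{-1/2}\mathcal M$ with the largest third moment. For small $x$ take a small $r$ with $k_f'(r)>x$, and put $1+g=e^{rf-k_f(r)}$. Then $g\in\mathcal L$ and $T(\hat g)\ge\int fg=k_f'(r)>x$.

When the sample has density $1+g$, we have $\|\alpha_n/\sqrt n-\hat g\|\to0$ in probability. On $[b,1-b]$ this is the Glivenko–Cantelli theorem. For $t\le b$ use
$$F_n(t)/w(t)\le n^{-1}\sum_{U_i\le b}1/w(U_i).$$
The mean of the right side is $\int_0^b(1+g)/w$. It tends to $0$ with $b$, and it also bounds $(t+\hat g(t))/w(t)$. The other endpoint is symmetric.

So $\{T(\alpha_n)\ge x\sqrt n\}$ has probability tending to $1$ under this density. A change of measure and the law of large numbers give $\underline I(x)\ge k_f(r)-rk_f'(r)$. Let $r$ decrease to the root of $k_f'(r)=x$, which is $ax+O(x^2)$. The bound becomes $-ax^2/2+a^{3/2}m_3x^3/6+O(x^4)$. □

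**Proof of Proposition 2.3.** The function $f_0(s)s^{-p}$ is largest at $s_*=(2-2p)/(2-p)$, and (2.5) is equivalent to

$$\tau_*^{p-2}=\tfrac a2f_0(s_*)s_*^{-p}.\tag{5.5}$$

(i) By (5.1), the function
$$\psi(v)=\min\{3ayv,\ \tfrac a2y^2f_0(v/y)+\rho(y)\}$$
is admissible with $\omega_0=\omega(y)$. Choose $\zeta>0$ with $(1-3\zeta)\tau^{p-2}\ge\tau_*^{p-2}$. For large $y$ we claim that
$$\psi(sy)\le(1-2\zeta)\tau^{p-2}y^2s^p\qquad\text{for all }s>0.$$
Below a small fixed $s_0$, use the first term of the minimum and $p<1$. Above $s_0$, use the second term, (5.5) and $\rho(y)=o(y^2)$.

If $y\le\tau n^{1/(4\delta-2)}$, then $\tau^{p-2}y^{2-p}\le n^{p/2}$. Hence $\psi(v)\le(1-2\zeta)(v\sqrt n)^p$, and so $\psi(\eta(t))\le(1-2\zeta)w(t)^{-p}$. In this range $x$ and $b$ tend to $0$ uniformly as $n\to\infty$. Thus (5.2) holds for large $n$, and Proposition 5.2 and Lemma 5.1 give (i).

(ii) For small $\epsilon$ and $t_0$ let
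$$T(\phi)=(1-\epsilon)\sup_{0<t\le t_0}\frac{\phi(t)}{w(t)}+\epsilon\,\frac{\phi(1/2)}{w(1/2)}.$$
This functional is sublinear and belongs to $\mathcal T_w$. The variable $T(B)$ is the supremum of a bounded centered Gaussian process. By Marcus and Shepp (1972), (1.2) holds with $1/a$ equal to the supremum of its variances. As $t_0\to0$, $a$ tends to $a_0=4w^2(1/2)/\epsilon^2$.

Define $t_n\to0$ by $(1-\epsilon)\eta(t_n)=s_*y_n$. By (5.5),
$$\log(1/t_n)\sim(1-\epsilon)^{-p}r^{p-2}\,\tfrac a2f_0(s_*)\,y_n^2 .$$
On $\{U_1\le t_n\}$ the first term of $T(\alpha_n)$ is at least $s_*y_n(1-nt_n)$, and $nt_n\to0$. Given this event, moderate deviations for the binomial law show that the second term exceeds $(1-s_*+nt_n)y_n$ with probability $\exp\{-(1+o(1))a_0(1-s_*)^2y_n^2/2\}$. Therefore
$$\liminf_{n\to\infty}\frac{\log P_n(y_n)}{y_n^2}\ge-\frac a2\Big\{(1-\epsilon)^{-p}r^{p-2}f_0(s_*)+\frac{a_0}a\big(1-f_0(s_*)\big)\Big\}.$$
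The expression in braces is less than $1$ if first $\epsilon$ and then $t_0$ are taken small. □

**Proof of Proposition 2.4.** Use Proposition 5.2 with $\delta=2$, $\psi(v)=\min(ayv,ay^2/2)$ and $\omega_0=\rho(y)$. This pair is admissible by (5.1). Choose $\zeta\in(0,1/2)$ so that $ax\,l_{k-1}(n)\le1-2\zeta$ for large $n$, and let $s=\log(1/t)$ with $t\le b$. For large $n$ and $s\le n$,
$$\psi(\eta(t))\le ax/w(t)=(1+o(1))\,ax\,s\,l_{k-1}(s)\le(1-\zeta)s.$$
For $s>n$ we have $\psi\le anx^2/2\le s/2$. So (5.2) holds, and all the error terms are $o(y^2)$. □

**Proof of Proposition 2.5.** Write $y=y_n$, $\beta=1/(2\gamma)-1$ and $\pi_n=n(y\sqrt n)^{-1/\gamma}=n^{-\beta}y^{-1/\gamma}$. Take the dyadic $b\in[1/n,2/n)$. Then $\Lambda$ is of order $n^{1/2-\gamma}$, and

$$d(\lambda)\le C(\lambda^2+\log n)n^{\gamma-1/2},\qquad nP(\eta(U_1)>v)\le Cn^{-\beta}v^{-1/\gamma}.\tag{5.6}$$

By (1.2), we can fix $A>2\beta/a$ so large that $G(y/4)=o(\pi_n)$ when $y^2>A\log n$. Then fix $0<\epsilon\le1/8$ with $3a\epsilon A\le\beta/2$, and let $F=\{\max_i\eta(U_i)>\epsilon y\}$. For large $n$ we have $F\in\mathcal Z$ and $P(F)\le C\pi_n$. By passing to subsequences we may treat two cases separately.

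*Case $y^2\le A\log n$.* Here $R=\omega(y)+o(1)$, and $yEZ\to0$ by (4.4). Split the integral below at $\eta=1/y$ and use (5.6):
$$\log E[e^{3ayZ};F^c]\le2n\int_0^b(e^{3ay\eta}-1)1\{\eta\le\epsilon y\}\,dt\le CyEZ+Cn^{-\beta/2}y^{1/\gamma}\to0 .$$
Moreover $yZ\to0$ in probability and $\{Z\le\epsilon y\}\subset F^c$. So (4.5), with $\psi(v)=3ayv$, and (4.6) give

$$P(T(\alpha_n)\ge y,\,F^c)=G(y)\exp\{O(\omega(y))+o(1)\}.\tag{5.7}$$

Under the assumption of (i) we are in this case, and $\pi_n\le n^{-\beta}\le e^{-(1+o(1))ay^2/2}$. This proves (i).

*Case $y^2>A\log n$.* Apply (4.2) with $\lambda=0$ and $u=y/4$. For large $n$,
$$P(T(\alpha_n)\ge y,\,F^c)\le G(y/4)+2e^{-\Lambda y/2}+P(Z>y/4,\,F^c).$$
The first two terms are $o(\pi_n)$. Put $m=\lceil\log^2(ny)\rceil$. On the last event, either more than $m$ observations lie in $\mathcal E$, or two of the $\eta(U_i)$ exceed $y/(8m)$. The number of observations in $\mathcal E$ is binomial with mean less than $4$. By (5.6), the last event therefore has probability at most $Ce^{-m}+C(m^{1/\gamma}\pi_n)^2=o(\pi_n)$. In this case both $P(T(\alpha_n)\ge y,F^c)$ and $G(y)$ are thus $o(\pi_n)$.

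For (ii) it remains to evaluate the contribution of $F$, in either case. Bonferroni's inequalities give
$$P(T(\alpha_n)\ge y,\,F)=nP(T(\alpha_n)\ge y,\ \eta(U_1)>\epsilon y)+O(\pi_n^2).$$
Write $\alpha_n=n^{-1/2}\chi_{U_1}+\alpha'$. The process $\alpha'$ is independent of $U_1$. Its norm is bounded in probability, by Proposition 3.2 with $\lambda=0$ and (4.4). Hence, conditionally on $\eta(U_1)>\epsilon y$,
$$T(\alpha_n)=n^{-1/2}T(\chi_{U_1})+o_P(y).$$
Since $T(\chi_t)\le\|\chi_t\|\le1/w(t)+C$, for fixed $r\ge1/2$ and large $n$ the event $\{T(\chi_{U_1})\ge ry\sqrt n\}$ is contained in $\{\eta(U_1)>\epsilon y\}$. By the definition of $\ell_0$ and $\ell_1$,
$$nP(T(\chi_{U_1})\ge ry\sqrt n)=\big(\ell_0^{1/\gamma}+\ell_1^{1/\gamma}+o(1)\big)r^{-1/\gamma}\pi_n.$$
Letting $r\to1$ from both sides gives $P(T(\alpha_n)\ge y,F)=(\ell_0^{1/\gamma}+\ell_1^{1/\gamma}+o(1))\pi_n$. Together with the two cases above, this proves (2.6). □
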